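\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{\mathrm{KL}(#1 \,\|\, #2)}
\newcommand{\Dbar}{\bar D_0}
\DeclareMathOperator{\avg}{avg}

\title{Optimal Discounting of the Power Prior\\
in Regular, Singular, and Nonparametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reznik recently derived the exponent $d/(2N_0\Dbar+d)$ for the power
prior by minimizing a Laplace expansion of the predictive log-loss. The
expansion requires a regular model and a borrowed sample size that
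diverges but is negligible against the current one. This paper replaces
it by a finite-sample formula with an explicit remainder. The formula
holds for every exponent and needs no smoothness, identifiability, or
finite dimension. Three laws for the minimizer of the exact risk follow.
A large historical study should be discounted until the mean divergence
under the power prior equals the heterogeneity $\Dbar$. This corrects
the cap $d/(2\Dbar)$ at fixed heterogeneity and changes its order in
nonparametric models. In finite-dimensional models, singular ones
included, the optimum at small heterogeneity solves
$a_0=\min\{1,\lambda/(N_0\Dbar+\nu(a_0))\}$, where $\lambda$ is the
learning coefficient and $\nu$ the singular fluctuation. The current
sample size required for this law is of sharp order. In regular models a
weighted harmonic law is asymptotically optimal at every current sample
size, even under a change of design.
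\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{power prior} of Ibrahim and Chen~\cite{IbrahimChen00} tilts an
initial prior $\pi_0$ by a fraction of the log-likelihood $\ell_0$ of
$N_0$ historical observations,
\begin{equation}
\label{eq:pp}
\pi_{a_0}(d\vartheta)\propto e^{a_0\ell_0(\vartheta)}\,\pi_0(d\vartheta),
\qquad a_0\in[0,1].
\end{equation}
It thereby borrows an effective sample of size $E=a_0N_0$. The exponent
is usually fixed by judgment or given a hyperprior~\cite{Shen26}.

Reznik~\cite{Reznik26} proposed to choose it by minimizing the cumulative
log-loss on $N$ current observations. For a smooth family with $d$
parameters, and divergence $\Dbar$ per observation between the two
populations, he obtained the harmonic law
\begin{equation}
\label{eq:old}
a_0=\frac{d}{2N_0\Dbar+d},
\qquad\text{that is,}\qquad
\frac1E=\frac1{N_0}+\frac{2\Dbar}{d}.
\end{equation}
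A companion paper~\cite{Reznik26b} develops the multinomial case for
adaptive coding, where the cap $d/(2\Dbar)$ goes back to Reznik and
Anisimov~\cite{ReznikAnisimov03}.

The general theorem of~\cite{Reznik26} assumes positive definite Fisher
information, the regime $E\to\infty$ with $E=o(N)$, and the uniform
validity of two Laplace expansions. This leaves three gaps. At fixed
$\Dbar>0$ the value~\eqref{eq:old} keeps $E$ bounded, so it lies outside
the regime in which it was derived. Mixtures, latent-variable models, and
infinite-dimensional models are excluded. Finally, the minimizer of an
expansion need not be close to the minimizer of the risk. The multinomial
expansions of~\cite{Reznik26,Reznik26b} do not settle this last point,
because their $O(1)$ remainder is as large as the effect of doubling the
exponent.

This paper addresses all three. Let $K(\vartheta)$ be the divergence per
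observation from the historical population to the parameter $\vartheta$,
and put
\begin{equation}
\label{eq:Lambda}
\Lambda(E)=-\ln\int e^{-EK(\vartheta)}\,\pi_0(d\vartheta).
\end{equation}
Theorem~\ref{thm:finite} shows that borrowing changes the risk by
$E\Dbar-\Lambda(E)$, plus a noise term and a remainder, and bounds both
at all sample sizes. Its assumptions are comparability of the Hellinger
and $\chi^2$ distances and the usual conditions for posterior
contraction. Its proof uses no Laplace approximation. The risk with
borrowing is compared directly with the risk without it, so the cost of
learning the current parameter cancels and never has to be evaluated.

Three laws follow. First, the cap on borrowing from a large historical
study is the root of
\begin{equation}
\label{eq:cap}
\Lambda'(E_\infty)=\Dbar
\end{equation}
(Theorem~\ref{thm:cap}). This covers fixed heterogeneity and
nonparametric models. Second, in finite-dimensional models the two
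occurrences of $d$ in~\eqref{eq:old} become two different invariants,
\begin{equation}
\label{eq:law}
a_0^\circ=\min\Bigl\{1,\ \frac{\lambda}{N_0\Dbar+\nu(a_0^\circ)}\Bigr\},
\end{equation}
with $\lambda=\nu=d/2$ in the regular case (Theorem~\ref{thm:law}).
Third, for regular families the restriction $E=o(N)$ can be removed
altogether (Theorem~\ref{thm:horizon}). Each result compares the proposed
exponent with the minimum of the exact risk over all of $[0,1]$.

Several ingredients come from earlier work. The invariants $\lambda$ and
$\nu$, the asymptotics of tempered marginal likelihoods at a fixed
exponent, and the use of resolution of singularities are due to
Watanabe~\cite{Watanabe09,Watanabe10}. Transforms like~\eqref{eq:Lambda}
were used to bound cumulative risk by Haussler and
Opper~\cite{HausslerOpper97}. The concentration argument combines
conditions of the type of Ghosal, Ghosh, and van der Vaart~\cite{GGV00}
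with the fractional moments of Walker~\cite{Walker04};
see~\cite{BPY19} for the contraction of tempered posteriors. Integrals of
likelihood ratios are passed to the limit in the manner of Ibragimov and
Has'minskii~\cite{IH81}.

Related problems have also been studied. Avella Medina et
al.~\cite{Avella22} optimize a tempering power in regular models under a
different Kullback--Leibler criterion. Wu et al.~\cite{Wu23} analyze
transfer under log-loss with a joint prior on the two parameters. Munn
and Wei~\cite{MunnWei24} use singular free energies to select pretrained
models.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:general}
gives the finite-sample formula and the cap.
Sections~\ref{sec:singular} and~\ref{sec:horizon} treat singular and
regular families. Section~\ref{sec:examples} works out three examples,
and Section~\ref{sec:discussion} states the limits of the results. The
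appendices contain the proofs.

\section{Setting and the Predictive Criterion}
\label{sec:setup}

Let $B$ be a measurable space with a probability measure $\pi_0$, and let
$p_\vartheta(y\mid x)$, $\vartheta\in B$, be positive, jointly measurable
densities. The historical sample has $N_0$ responses drawn at
$\theta_0\in B$. The current sample has $N$ responses drawn at
$\theta\in B$. All responses are independent, and each sample has its own
fixed design points $x$. The two log-likelihoods are $\ell_0$ and $\ell$,
and $\avg$ denotes an average over a design. Averaging over the
historical design, set
\[
K(\vartheta)=\avg\KL{p_{\theta_0}}{p_\vartheta},
\qquad \Dbar=K(\theta).
\]
The criterion is that of~\cite{Reznik26}, the expected divergence from
the law of the current sample to its prior-predictive law:
\begin{equation}
\label{eq:risk}
R_N(a_0)=-\E\ln\int e^{\ell(\vartheta)-\ell(\theta)}\,\pi_{a_0}(d\vartheta).
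\end{equation}
The expectation is over both samples. The \emph{excess risk} of $a_0$ is
$R_N(a_0)-\min_{[0,1]}R_N$.

With $E=a_0N_0$, define
\begin{align}
V_{N_0}(a_0)&=\Lambda(E)+\E\ln\int
e^{a_0[\ell_0(\vartheta)-\ell_0(\theta_0)]}\,\pi_0(d\vartheta),
\label{eq:noise}\\
G(a_0)&=E\Dbar-\Lambda(E)+V_{N_0}(a_0).
\label{eq:G}
\end{align}
The noise term $V_{N_0}$ measures the effect of the randomness of
$\ell_0$ on the normalizing constant of~\eqref{eq:pp}. The function $G$
is convex by H\"older's inequality. It depends on the current population
only through $\Dbar$, and it does not involve $N$ or the current design.

\section{The Optimal Exponent in a General Model}
\label{sec:general}

Write $h^2(f,g)=1-\int\sqrt{fg}$ and $\chi^2(f\|g)=\int(f-g)^2/g$. The
basic condition is the following.
\begin{itemize}
\item[(A)] \emph{Comparable distances.} There are a measurable
pseudometric $\rho$ on $B$ and $\kappa\in(0,\frac12]$ such that, for both
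designs and all $\vartheta,\vartheta'$,
\[
\avg h^2(p_\vartheta,p_{\vartheta'})\ge\kappa\,\rho(\vartheta,\vartheta')^2,
\qquad
\avg\chi^2(p_\vartheta\|p_{\vartheta'})\le\rho(\vartheta,\vartheta')^2 .
\]
\end{itemize}
It holds in every i.i.d.\ model with uniformly bounded likelihood ratios.
It also holds for normal (known variance), logistic, and Poisson
regression with bounded covariates, bounded coefficients, and averaged
Gram matrices whose eigenvalues stay away from zero. There $\rho$ is a
multiple of the distance between coefficient vectors, which may be
arbitrary functions of $\vartheta$.

Let $U(\tau,r)$ be the closed $\rho$-ball. Call $r$ a \emph{contraction
radius at $\tau$ for size $s$} if $sr^2\ge1$ and, for every integer
$j\ge1$, the ball $U(\tau,jr)$ is covered by at most $e^{jsr^2}$ balls of
radius $r$ and
\[
\pi_0(U(\tau,jr))\le e^{jsr^2}\,\pi_0(U(\tau,r)).
\]
Such an $r$ also serves for all larger sizes, and $kr$ serves for size
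$s/k$ when $k$ is a positive integer.

The prior is \emph{doubling} if $\pi_0(U(\tau,2r))\le A\,\pi_0(U(\tau,r))$
for some $A$ and all $\tau,r$. In that case the mass ratio above is
polynomial in $j$, and so is the covering number, by packing disjoint
balls of radius $r/2$. One can then take $r^2=O(1/s)$.

\begin{theorem}[Finite-sample risk formula]
\label{thm:finite}
Assume (A), and let $r$ be a contraction radius at $\theta$ for size $N$.
For all $N_0$ and all $a_0\in[0,1]$,
\begin{equation}
\label{eq:finite}
R_N(a_0)=R_N(0)+E\Dbar-\Lambda(E)+V_{N_0}(a_0)+\Delta,
\end{equation}
where, with $C$ depending only on $\kappa$,
\begin{gather}
-CE\Bigl(r\sqrt{\Dbar}+\frac{E\Dbar}{N}\Bigr)
\le\Delta\le CE\bigl(r\sqrt{\Dbar}+r^2\bigr),
\label{eq:Delta}\\
0\le V_{N_0}(a_0)\le\Lambda(E)-\Lambda\bigl((1-a_0/\kappa)E\bigr).
\label{eq:Vbound}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The lower bound
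in~\eqref{eq:Delta} is weak when $E$ is comparable to $N$ or larger.
Lemma~\ref{lem:over} there shows that such exponents are expensive, which
gives a global statement.

\begin{corollary}[Finite-sample optimality]
\label{cor:oracle}
Assume (A). There are $c,C>0$, depending only on $\kappa$, with the
following property. Let $r$ be a contraction radius at both $\theta$ and
$\theta_0$ for size $N$, and suppose $r^2\le c\Dbar$ and
$R_N(0)\le cN\Dbar$. Let $\bar E$ be the largest $E\in[0,N_0]$ with
$\Lambda(E)\ge E\Dbar/2$. Then every minimizer of $G$ has excess risk at
most $C\bar E\,(r\sqrt{\Dbar}+\bar E\Dbar/N)$.
\end{corollary}

For a large historical study the exponent is small,
and~\eqref{eq:Vbound} removes the noise term.

\begin{theorem}[The cap on borrowing]
\label{thm:cap}
Consider any sequence of problems satisfying (A) with the same $\kappa$.
Suppose that $E_\infty>0$ solves $\Lambda'(E_\infty)=\Dbar$, and that
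\begin{itemize}
\item[(i)] $E_\infty=o(\min\{N,N_0\})$;
\item[(ii)] some contraction radius $r$ at both $\theta$ and $\theta_0$
for size $N$ has $r^2=o(\Dbar)$;
\item[(iii)] $\Lambda'(cE_\infty)/\Dbar\to\psi(c)$ for every $c>0$, with
$\psi$ finite and strictly decreasing.
\end{itemize}
Then
\[
\min R_N=R_N(0)+E_\infty\Dbar-\Lambda(E_\infty)+o(E_\infty\Dbar).
\]
A sequence of exponents has excess risk $o(E_\infty\Dbar)$ if and only if
$a_0N_0/E_\infty\to1$. In particular, every exact minimizer satisfies
this relation.
\end{theorem}

Both results are proved in Appendix~\ref{app:cap}. The derivative
$\Lambda'(E)$ is the mean of $K$ under the noiseless power prior, which
is proportional to $e^{-EK}\pi_0$. Equation~\eqref{eq:cap} therefore asks
that a draw from this prior be, on average, as far from the historical
population as the current population is.

\begin{remark}[Fixed heterogeneity]
\label{rem:fixed}
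Take a fixed i.i.d.\ model satisfying (A), with $B$ totally bounded and
$\pi_0$ positive on every ball. Fix $\theta_0$ and $\theta$ with
$0<\Dbar<\int K\,d\pi_0$. Then $\Lambda'$ decreases strictly from
$\int K\,d\pi_0$ to zero, and every fixed $r$ is a contraction radius for
large $N$. So Theorem~\ref{thm:cap} applies as $N,N_0\to\infty$ at any
relative rate, and the optimal effective size converges to $E_\infty$.
This limit depends on $\pi_0$ and in general differs from $d/(2\Dbar)$.
\end{remark}

\section{The Harmonic Law for Singular Models}
\label{sec:singular}

When $\Dbar$ is of order $1/N_0$, the optimal exponent does not vanish
and the noise term matters. Fix the model, $\pi_0$, $\rho$, $\kappa$, and
$\theta_0$, and let $N_0\to\infty$. The parameter $\theta$ may vary with
the sample sizes.

Condition (B) asks for a separable Hilbert space $H$ and a measurable map
$u:B\to H$, with $\|u(\vartheta)\|\asymp\rho(\theta_0,\vartheta)$, having
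the three properties below. Here
$W(h)=\sum_i\xi_i\langle h,e_i\rangle$, for an orthonormal basis $(e_i)$
and independent standard normal $\xi_i$, and $m(t)=\pi_0(\|u\|\le t)$.
\begin{itemize}
\item[(B.1)] \emph{Gaussian limit.} Suppose $N_0\to\infty$, $t\to0$, and
$u(\vartheta_j)/t\to h_j$ for finitely many sequences $\vartheta_j$. Then
$K(\vartheta_j)/t^2\to\|h_j\|^2/2$. If $t=N_0^{-1/2}$, the differences
$\ell_0(\vartheta_j)-\ell_0(\theta_0)$ also converge jointly in law to
$W(h_j)-\|h_j\|^2/2$.
\item[(B.2)] \emph{Scaling of the prior.} As $t\to0$,
$m(t)^{-1}\int f(u/t)\,d\pi_0\to\int f\,dM$ for every bounded continuous
$f$ with bounded support. The measure $M$ is finite on bounded sets, and
for some $\lambda>0$ it satisfies $M(cS)=c^{2\lambda}M(S)$ for all $c>0$.
\item[(B.3)] \emph{Polynomial size.} For some $A,k$ and all $r\le1$,
$j\ge1$, $\vartheta\in B$, the ball $U(\theta_0,jr)$ is covered by $Aj^k$
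balls of radius $r$, and $\pi_0(U(\vartheta,r))\ge r^k/A$.
\end{itemize}
Condition (A) forces $\rho^2\le1/\kappa$. Hence (B.3) gives a contraction
radius with $r^2=O(\ln N/N)$ at every point.

Call the family \emph{regular} if $B$ is a compact box in $\R^d$ with
$\theta_0$ in its interior, $\pi_0$ has a positive continuous density,
(A) holds with $\rho$ a multiple of the Euclidean distance, and (B.1)
holds with $u=I_0^{1/2}(\vartheta-\theta_0)$ for a positive definite
$I_0$. Then (B) holds, $M$ is a multiple of Lebesgue measure, and $\pi_0$
is doubling. The next statement supplies singular examples.

\begin{proposition}
\label{prop:analytic}
Let $B\subset\R^d$ be a compact box and let $\pi_0$ have a positive
continuous density. Condition (B) holds at every $\theta_0\in B$ in each
of the following cases.
\begin{itemize}
\item[(a)] The model is one of the regressions of
Section~\ref{sec:general}, its coefficient vector is a nonconstant
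function of $\vartheta$ analytic near $B$, and the historical information
matrix of the coefficients converges.
\item[(b)] The data are i.i.d., (A) holds, and
$\vartheta\mapsto\sqrt{p_\vartheta}$ is a nonconstant $L^2$-valued map
analytic near $B$.
\end{itemize}
\end{proposition}

In these cases $\lambda$ is the learning coefficient, or real log
canonical threshold, of~\cite{Watanabe09}. The limit of the noise term is
\begin{equation}
\label{eq:V}
V(a)=\E\ln\frac{\int e^{\sqrt a\,W(h)-\|h\|^2/2}\,M(dh)}
{\int e^{-\|h\|^2/2}\,M(dh)},\qquad 0\le a\le1 .
\end{equation}

\begin{lemma}
\label{lem:limit}
Assume (A) and (B), and let $N_0\to\infty$. Then $V_{N_0}\to V$ uniformly
on $[0,1]$. If also $E\to\infty$, then
\begin{equation}
\label{eq:Lambdalimit}
E\Lambda'(E)\to\lambda,\qquad
e^{-\Lambda(E)}\sim2^\lambda\Gamma(\lambda+1)\,m(E^{-1/2}).
\end{equation}
The function $V$ is continuous, and $V(a)-\lambda\ln a$ is strictly
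convex. The derivative $\nu=V'$ exists on $(0,1)$ and satisfies
$0\le\nu(a)\le\lambda/(1-a)$.
\end{lemma}

For analytic i.i.d.\ models at a fixed exponent, $\nu$ is Watanabe's
singular fluctuation, and its bounds follow from his equations of
state~\cite{Watanabe10}. The proof in Appendix~\ref{app:law} provides the
uniformity down to $a_0=0$ that is needed here.

Let $a_0^\circ$ be the unique minimizer on $(0,1]$ of
$aN_0\Dbar-\lambda\ln a+V(a)$. Equivalently, $a_0^\circ$
solves~\eqref{eq:law}, with $\nu(1)$ read as a left derivative.

\begin{theorem}[Generalized harmonic law]
\label{thm:law}
Assume (A) and (B). Let $N_0,N\to\infty$ and $\Dbar\to0$, with
\begin{equation}
\label{eq:horizon}
\frac{\ln N}{N}=o\Bigl(\Dbar+\frac1{N_0}\Bigr).
\end{equation}
Then the excess risk of $a_0$ tends to zero if and only if
$a_0/a_0^\circ\to1$. If $\pi_0$ is doubling, the factor $\ln N$
in~\eqref{eq:horizon} can be dropped.
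\end{theorem}

When $a_0^\circ<1$, the effective size $E^\circ=a_0^\circ N_0$ obeys
\[
\frac1{E^\circ}=\frac{\nu(a_0^\circ)}{\lambda}\cdot\frac1{N_0}
+\frac{\Dbar}{\lambda}.
\]
The function $\nu$ is often hard to compute, but $\lambda$ alone
determines the optimum within a factor of two.

\begin{corollary}
\label{cor:bracket}
One has
$\lambda/(N_0\Dbar+2\lambda)\le a_0^\circ\le\min\{1,\lambda/(N_0\Dbar)\}$.
In particular, $a_0^\circ$ is within a factor of two of~\eqref{eq:old}
with $d$ replaced by $2\lambda$.
\end{corollary}

\begin{proof}
The upper bound follows from $\nu\ge0$. The lower bound is trivial if
$a_0^\circ>\frac12$. Otherwise $\nu(a_0^\circ)\le2\lambda$,
and~\eqref{eq:law} gives it.
\end{proof}

\begin{remark}[The regular case]
\label{rem:regular}
In a regular family $\lambda=d/2$ and $V(a)=ad/2$, so $a_0^\circ$
is~\eqref{eq:old}. If $E\to\infty$ and $E(1+E\Dbar)=o(N)$, then
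Theorem~\ref{thm:finite} and Lemma~\ref{lem:limit} give
\[
R_N(a_0)=R_N(0)+a_0\Bigl(N_0\Dbar+\frac d2\Bigr)
+\frac d2\ln\frac{2\pi}{E}
+\ln\frac{\pi_0(\theta_0)}{\sqrt{\det I_0}}+o(1).
\]
Inserting the Clarke--Barron expansion of $R_N(0)$~\cite{ClarkeBarron90}
recovers Theorem~1 of~\cite{Reznik26}, with an additional constant
$\ln(\pi_0(\theta_0)/\pi_0(\theta))$. The condition $E=o(N)$ alone does
not make the remainder vanish. For a normal mean with a flat prior, the
exact bias term is $E\Dbar-E^2\Dbar/(E+N)$.
\end{remark}

Without doubling, the horizon condition is of the right order.

\begin{proposition}
\label{prop:sharp}
There is a model satisfying (A) and (B) in which, for $N_0=N$ and
$\Dbar=\ln N/(4N)$, the excess risk of $a_0^\circ$ is at least
$\frac12\ln\ln N-O(1)$. Thus $o$ cannot be replaced by $O$
in~\eqref{eq:horizon}.
\end{proposition}

\section{Regular Families at Every Horizon}
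\label{sec:horizon}

For regular families no condition on $N$ is needed. Suppose that the
current sample is locally asymptotically normal at $\theta_0$, with
positive definite information $I$. This means that, under $\theta_0$,
\[
\ell(\theta_0+h_N/\sqrt N)-\ell(\theta_0)
=h^\top S_N-\tfrac12h^\top Ih+o_P(1)
\quad\text{whenever }h_N\to h,
\]
where $S_N\Rightarrow\mathcal N(0,I)$. Choose linear coordinates in which
$I_0$ is the identity and $I=\mathrm{diag}(\mu_1,\dots,\mu_d)$. Write
$\theta-\theta_0=(\delta_1,\dots,\delta_d)$, so that
$\sum_j\delta_j^2=2\Dbar(1+o(1))$ as $\Dbar\to0$. Define
\begin{equation}
\label{eq:RG}
\tilde R(a_0)=\frac12\sum_{j=1}^d
\Bigl[\ln\Bigl(1+\frac{N\mu_j}{E}\Bigr)
+\frac{N\mu_j}{E+N\mu_j}\bigl(E\delta_j^2+a_0-1\bigr)\Bigr].
\end{equation}

\begin{theorem}[Weighted harmonic law]
\label{thm:horizon}
In this setting let $N_0\to\infty$ and $\Dbar\to0$, and let $N\ge1$ vary
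arbitrarily. Every minimizer $\tilde a_0$ of $\tilde R$ on $(0,1]$ has an
effective size satisfying
\begin{equation}
\label{eq:weighted}
\frac1E=\frac1{N_0}+\sum_{j=1}^dw_j\delta_j^2,
\qquad
w_j\propto\Bigl(\frac{\mu_j}{E+N\mu_j}\Bigr)^2,\quad\sum_jw_j=1 .
\end{equation}
If $a_0/\tilde a_0\to1$, the excess risk of $a_0$ tends to zero. In
particular, if $I$ is proportional to $I_0$, the excess risk
of~\eqref{eq:old} tends to zero uniformly in $N\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:horizon}. The special role of
proportional information matrices was anticipated
in~\cite[Section~5]{Reznik26}, from a per-observation approximation.
Under a change of design, \eqref{eq:weighted} gives more weight to
discrepancies in the directions that the current study measures well. The
weights become equal as $N/E\to\infty$.

Condition (A) fails near the boundary of the multinomial simplex, and on
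unbounded coefficient sets. Such regions are harmless if they can be
tested away.

\begin{proposition}
\label{prop:local}
Suppose the hypotheses of Theorem~\ref{thm:law} or
Theorem~\ref{thm:horizon} hold for $\pi_0$ conditioned on a fixed set
$B'$ that contains $\theta_0$ and $\theta$. Suppose that each sample, of
size $n$, admits a test of its true parameter against $B\setminus B'$
with all error probabilities at most $Ce^{-2cn}$, for fixed $C,c>0$. Then
the conclusions of that theorem hold for $\pi_0$ itself.
\end{proposition}

Hoeffding's inequality for the cell frequencies provides such tests for
the multinomial family on the whole simplex. The Jeffreys prior used
in~\cite{Reznik26} is therefore covered. The three propositions are
proved in Appendix~\ref{app:props}.

\section{Illustrations}
\label{sec:examples}

\emph{Bernoulli data at fixed heterogeneity.} Let the historical cell
probabilities be $(q_1,q_2)$. Under the Jeffreys prior, with $\Psi$ the
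digamma function,
\[
\Lambda'(E)=\Psi(E+1)+\sum_{y=1}^2q_y\bigl[\ln q_y-\Psi(Eq_y+\tfrac12)\bigr].
\]
Remark~\ref{rem:fixed} applies to this prior restricted to
$[\eta,1-\eta]$, and the restricted cap converges as $\eta\to0$ to the
root given by the display. For historical and current success
probabilities $0.3$ and $0.5$, that root is $5.47$, whereas
$d/(2\Dbar)=6.08$. The exact minimizer reported
in~\cite[Table~1]{Reznik26}, for $N_0=1000$ and $N=4096$, has $E=5.4$.

\emph{A singular model.} Let $y\sim\mathcal N(Av,\mathrm{Id}_4)$, with
$A\in\R^{4\times2}$ and $v\in\R^2$ independent and uniform on Euclidean
unit balls under $\pi_0$. Let the historical mean be zero and take
$u=Av$. The law of $u$ is rotation invariant, and
$m(t)\sim t^2\,\E\|Ae_1\|^{-2}$. Hence $\lambda=1$ and
$M(dh)\propto\|h\|^{-2}dh$. Writing
$\|h\|^{-2}=\frac12\int_0^\infty e^{-s\|h\|^2/2}ds$ in~\eqref{eq:V}
gives, with $X\sim\mathrm{Gamma}(2,1)$,
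\[
V(a)=\E\ln\frac{e^{aX}-1}{aX},\qquad
\nu(a)=\sum_{j\ge0}\frac{2}{(1+ja)^3}-\frac1a .
\]
The cap is asymptotically $1/\Dbar$, although the model has ten
parameters and a four-dimensional mean. Moreover
$\nu(1)=2\zeta(3)-1>\lambda$. Even at $\Dbar=0$ the optimum is then below
one, at $a_0^\circ\approx0.75$.

\emph{A nonparametric model.} Let each observation be a sequence of
independent $\mathcal N(\vartheta_j,1)$ variables. Under $\pi_0$ let the
$\vartheta_j$ be independent and uniform on $[-j^{-\beta},j^{-\beta}]$,
with $\beta>\frac12$, and take $\theta_0=0$. The set $B$ is compact in
$\ell^2$, the prior has full support, and (A) holds. With
$\phi(s)=-\ln\int_0^1e^{-sv^2/2}dv$,
\[
\Lambda(E)=\sum_{j\ge1}\phi(Ej^{-2\beta})\sim A_\beta E^{1/(2\beta)},
\qquad A_\beta=\int_0^\infty\phi(x^{-2\beta})\,dx .
\]
Since $\Lambda$ is concave, this relation may be differentiated. So if
$\Dbar\to0$ and both sample sizes grow fast enough for (i) and (ii),
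Theorem~\ref{thm:cap} gives the optimal effective size
\[
E_\infty\sim\Bigl(\frac{A_\beta}{2\beta\Dbar}\Bigr)^{2\beta/(2\beta-1)} .
\]
At $\beta=1$ this has order $\Dbar^{-2}$, so no fixed value of $d$
in~\eqref{eq:old} reproduces it.

\section{Discussion}
\label{sec:discussion}

Over a long horizon, the current population affects the best exponent
through the single number $\Dbar$. The rest is determined by the
historical design and by how the prior distributes its mass around the
historical population. The law~\eqref{eq:old} is the case in which that
mass is locally Lebesgue measure and the heterogeneity is small.

The results have four limits. First, as in~\cite{Reznik26}, $\Dbar$ is an
input, and so are $\Lambda$, $\lambda$, and $\nu$, which depend on
$\theta_0$. Selectors for an unknown $\Dbar$ are given
in~\cite{Reznik26b}. Second, (A) is a global condition, not implied by
local smoothness. Proposition~\ref{prop:local} relaxes it only for
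Theorems~\ref{thm:law} and~\ref{thm:horizon}. Third, for singular models
the optimum is not determined here when~\eqref{eq:horizon} fails. Fourth,
in nonparametric models with $N_0$ comparable to $E_\infty$,
Corollary~\ref{cor:oracle} reduces the problem to minimizing $G$ but
gives no closed form.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

In the appendices $a=a_0$, $D=\Dbar$, $\rho_0=\rho(\theta_0,\theta)$, and
$\mu(f)=\int f\,d\mu$. Constants $C$ may change from line to line. In
Appendices~\ref{app:finite} and~\ref{app:cap} they depend only on
$\kappa$.

The first two lemmas apply to either sample. Its size is $n$, its true
parameter is $\tau$, its joint densities are $P_\vartheta$, and
$L(\vartheta)=P_\vartheta/P_\tau$. For an exponent $a\in(0,1]$ put
$s=an$. Use $2h^2\le\mathrm{KL}\le\chi^2$, the inequality
$\ln^2x\le(x-1)^2/x$, and independence. With
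$\rho=\rho(\vartheta,\vartheta')$, condition (A) then gives
\begin{equation}
\label{eq:basic}
\begin{gathered}
2\kappa\rho^2\le\avg\KL{p_\vartheta}{p_{\vartheta'}}\le\rho^2,
\qquad
\avg\int p_\vartheta\ln^2\frac{p_\vartheta}{p_{\vartheta'}}\le\rho^2,\\
\int\sqrt{P_\vartheta P_{\vartheta'}}\le e^{-\kappa n\rho^2},
\qquad
\int P_\vartheta^2/P_{\vartheta'}\le e^{n\rho^2}.
\end{gathered}
\end{equation}
In particular $2\kappa\rho_0^2\le D\le\rho_0^2$.

With $L_0=e^{\ell_0-\ell_0(\theta_0)}$, we have
\begin{equation}
\label{eq:Z}
R_N(a)=\E\ln Z_0-\E\ln Z_1,\qquad
Z_0=\pi_0(L_0^a),\quad Z_1=\pi_0\bigl(L_0^a\,e^{\ell-\ell(\theta)}\bigr).
\end{equation}
Each $Z_i$ has mean at most one. By Jensen's inequality, $\ln Z_i$ has an
integrable lower bound that is uniform in $a$. Since $\ln Z_i$ is convex
and continuous in $a$, dominated convergence shows that $R_N$ is finite
and continuous on $[0,1]$.

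\begin{lemma}
\label{lem:conc}
Let $r>0$ and $w=sr^2$. Put $S_1=U(\tau,r)$ and
$S_j=U(\tau,jr)\setminus U(\tau,(j-1)r)$ for $j\ge2$. If $S_j$ is covered
by $n_j$ balls of radius $r$, then for every finite measure $\mu$,
\begin{equation}
\label{eq:shell}
\E\bigl[\mu(L^a1_{S_j})^{2/3}\bigr]\le n_j\,\mu(S_j)^{2/3}
\exp\bigl\{w\bigl[\tfrac13-\tfrac23\kappa(j-2)_+^2\bigr]\bigr\}.
\end{equation}
Suppose further that $r$ is a contraction radius at $\tau$ for size $s$,
and let $\omega=e^{\kappa s\rho(\tau,\cdot)^2/4}$. Then
\begin{gather}
\E\ln\mu(L^a\omega)\le Cw\quad\text{for every probability measure }\mu,
\label{eq:anymu}\\
\ln\pi_0(S_1)-w\le\E\ln\pi_0(L^a)\le\E\ln\pi_0(L^a\omega)
\le\ln\pi_0(S_1)+Cw .
\label{eq:evidence}
\end{gather}
Hence the probability measure $\Pi\propto L^a\pi_0$ satisfies
$\E\ln\Pi(\omega)\le Cw$.
\end{lemma}

\begin{proof}
First let $\mu$ be a probability measure on one ball $U(\sigma,r)$, and
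let $Q=\int P_\vartheta\,d\mu$. By H\"older's inequality, convexity,
and~\eqref{eq:basic},
\[
\E\bigl[\mu(L)^{2/3}\bigr]=\int P_\tau^{1/3}Q^{2/3}
\le\Bigl(\int\sqrt{P_\tau P_\sigma}\Bigr)^{2/3}
\Bigl(\int\frac{Q^2}{P_\sigma}\Bigr)^{1/3}
\le e^{-\frac23\kappa n\rho(\tau,\sigma)^2+\frac13nr^2}.
\]
Jensen's inequality gives
$\E[\mu(L^a)^{2/3}]\le(\E[\mu(L)^{2/3}])^a$, which replaces $n$ by $s$. A
ball of radius $r$ that meets $S_j$ has its center at distance at least
$(j-2)_+r$ from $\tau$. Partition $S_j$ according to the cover.
Subadditivity of $x^{2/3}$ then proves~\eqref{eq:shell}.

Now suppose $n_j\le e^{jw}$ and $\mu(S_j)\le be^{jw}$ for all $j$. On
$S_j$ we have $\omega\le e^{\kappa j^2w/4}$. Therefore
\[
\E\bigl[\mu(L^a\omega)^{2/3}\bigr]\le b^{2/3}\sum_{j\ge1}
\exp\bigl\{w\bigl[\tfrac53j+\tfrac16\kappa j^2+\tfrac13
-\tfrac23\kappa(j-2)_+^2\bigr]\bigr\}\le b^{2/3}e^{Cw},
\]
because the bracket is at most $C-j$ and $w\ge1$. By Jensen's inequality,
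$\E\ln\mu(L^a\omega)\le\ln b+Cw$. Take $b=1$ for~\eqref{eq:anymu}, and
$b=\pi_0(S_1)$ for the upper bound in~\eqref{eq:evidence}. For the lower
bound, restrict the integral to $S_1$ and apply Jensen's inequality,
using $\E\ln L^a\ge-w$ there.
\end{proof}

\begin{lemma}
\label{lem:perturb}
Let $\{\tau,\sigma\}=\{\theta_0,\theta\}$. Let $\Pi$ be a random
probability measure, independent of the sample drawn at $\tau$, with
$\E\ln\Pi(e^{\beta\rho(\sigma,\cdot)^2})\le\beta\varepsilon^2$ for some
$\beta,\varepsilon>0$. Then
\[
-s\rho_0\varepsilon-\frac{s^2\rho_0^2}{4\beta}
\le-\E\ln\Pi\bigl(L^a/L(\sigma)^a\bigr)
\le s(\rho_0\varepsilon+\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\sigma,\vartheta)$. By Cauchy--Schwarz
and~\eqref{eq:basic},
\[
\avg\int p_\tau\ln\frac{p_\sigma}{p_\vartheta}
=\avg\KL{p_\sigma}{p_\vartheta}
+\avg\int(p_\tau-p_\sigma)\ln\frac{p_\sigma}{p_\vartheta}
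\le\rho^2+\rho_0\rho .
\]
The hypothesis implies $\E\Pi(\rho^2)\le\varepsilon^2$. Moving the
logarithm inside $\Pi$ therefore gives the upper bound.

For the lower bound, $x^a\le1+a(x-1)$ gives
\[
\int p_\tau\Bigl(\frac{p_\vartheta}{p_\sigma}\Bigr)^a
\le1+a\int\frac{(p_\tau-p_\sigma)(p_\vartheta-p_\sigma)}{p_\sigma}.
\]
Multiply over the design and apply Cauchy--Schwarz and (A). This yields
$\E[L(\vartheta)^a/L(\sigma)^a]\le e^{t\rho}$, with $t=s\rho_0$. By
Jensen's inequality conditionally on $\Pi$, it remains to bound
$\E\ln\Pi(e^{t\rho})$, and we may assume $t>0$. For $0<\gamma\le\beta$ we
have $t\rho\le\gamma\rho^2+t^2/(4\gamma)$. Concavity of
$x^{\gamma/\beta}$ then gives
\[
\E\ln\Pi(e^{t\rho})\le\gamma\varepsilon^2+\frac{t^2}{4\gamma}.
\]
The choice $\gamma=\min\{\beta,t/(2\varepsilon)\}$ bounds this by
$t\varepsilon+t^2/(4\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
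The case $a=0$ is trivial. Let $\Pi$ be the posterior under $\pi_0$ given
the current sample alone. Then
\[
Z_1=\pi_0\bigl(e^{\ell-\ell(\theta)}\bigr)\cdot L_0(\theta)^a\cdot
\Pi\bigl(L_0^a/L_0(\theta)^a\bigr).
\]
The logarithms of the first two factors have means $-R_N(0)$ and $-ED$.
So~\eqref{eq:Z} gives~\eqref{eq:finite} with
$\Delta=-\E\ln\Pi(L_0^a/L_0(\theta)^a)$. Apply Lemma~\ref{lem:conc} to
the current sample with exponent one. It shows that
Lemma~\ref{lem:perturb} applies with $\sigma=\theta$, $s=E$,
$\beta=\kappa N/4$, and $\varepsilon=Cr$. This proves~\eqref{eq:Delta}.

Next, $V_{N_0}(a)$ is the expected logarithm of the average of
$e^{a\ln L_0+EK}$ under the probability measure proportional to
$e^{-EK}\pi_0$. The exponent has mean zero, so $V_{N_0}(a)\ge0$. For the
upper bound, use
\[
e^{af}\le1+af+a^2\bigl(e^f-1-f+f^2/2\bigr).
\]
This follows from the power series for $f\ge0$, and from
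$e^x\le1+x+x^2/2$, $x\le0$, otherwise. Take
$f=\ln(p_\vartheta/p_{\theta_0})$, integrate, and multiply over the
design. By~\eqref{eq:basic},
\[
\E L_0(\vartheta)^a\le
\exp\bigl\{-EK(\vartheta)+\tfrac32aE\rho(\theta_0,\vartheta)^2\bigr\}
\le e^{-(1-a/\kappa)EK(\vartheta)}.
\]
Now $\E\ln Z_0\le\ln\E Z_0$ proves~\eqref{eq:Vbound}.
\end{proof}

\begin{lemma}[Excessive borrowing]
\label{lem:over}
Let $r$ be a contraction radius at both $\theta$ and $\theta_0$ for size
$N$. If $k$ is a positive integer and $E\ge N/k$, then
$R_N(a)\ge\kappa ND/(8k)-CkNr^2$.
\end{lemma}

\begin{proof}
Put $\beta=\kappa N/(4k)$ and $f=e^{\beta\rho(\theta_0,\cdot)^2}$. Let
$\mu$ be the probability measure proportional to $f\pi_a$. Since
$\rho_0^2/2\le\rho(\theta_0,\vartheta)^2+\rho(\theta,\vartheta)^2$,
\[
\pi_a\bigl(e^{\ell-\ell(\theta)}\bigr)\le e^{-\beta\rho_0^2/2}\;\pi_a(f)\;
\mu\bigl(e^{\ell-\ell(\theta)}e^{\kappa N\rho(\theta,\cdot)^2/4}\bigr).
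\]
The measure $\mu$ is independent of the current sample.
By~\eqref{eq:anymu}, the last factor has expected logarithm at most
$CNr^2$. Also, $kr$ is a contraction radius at $\theta_0$ for size $E$.
Jensen's inequality and Lemma~\ref{lem:conc} give
$\E\ln\pi_a(f)\le\frac{N}{kE}\cdot CE(kr)^2$. Finally, $\rho_0^2\ge D$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:oracle} and Theorem~\ref{thm:cap}}
\label{app:cap}

Let $g(E)=ED-\Lambda(E)$, which is convex. For $E\le N/k$,
Theorem~\ref{thm:finite} gives
\begin{equation}
\label{eq:lower}
R_N(a)-R_N(0)\ge g(E)-C\bigl(r/\sqrt D+1/k\bigr)ED .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Choose $k$ large and then $c$ small. For $\bar E<E\le N/k$, the right
side of~\eqref{eq:lower} is then at least $ED/2-\Lambda(E)>0$. For
$E\ge N/k$, Lemma~\ref{lem:over} gives $R_N(a)>cND\ge R_N(0)$. So every
minimizer of $R_N$ has $E\le\bar E$. The same holds for $G$, because
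$G(0)=0$ and $G(a)\ge g(E)>0$ for $E>\bar E$. Apply~\eqref{eq:Delta} at
the two minimizers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Put $b=E_\infty D$. Uniformly for $E\in[E_\infty/2,2E_\infty]$,
assumptions (i) and (ii) give $\Delta=o(b)$ and $a\to0$. On this range,
\eqref{eq:Vbound} and (iii) eventually give
$V_{N_0}(a)\le(a/\kappa)E\Lambda'(E_\infty/4)=o(b)$. Hence
\begin{equation}
\label{eq:near}
R_N(a)=R_N(0)+g(E)+o(b),\qquad g'(E)=O(D)
\end{equation}
uniformly there. Since $E_\infty$ minimizes $g$, the theorem follows
from~\eqref{eq:near} and the following claim. For each
$\eta\in(0,\frac12]$ there is $\gamma>0$ such that, eventually,
\begin{equation}
\label{eq:gap}
R_N(a)\ge R_N(0)+g(E_\infty)+\gamma b/2
\qquad\text{whenever }|E/E_\infty-1|\ge\eta .
\end{equation}

By (iii) and $\psi(1)=1$, the ratios $g'((1\pm\eta/2)E_\infty)/D$ have
nonzero limits of opposite signs. Convexity then gives $\gamma>0$ such
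that, eventually,
\[
g(E)-g(E_\infty)\ge\gamma D\max\{E,E_\infty\}
\qquad\text{for }|E/E_\infty-1|\ge\eta .
\]
Fix $k$ with $C/k\le\gamma/4$. Then~\eqref{eq:lower} and (ii)
prove~\eqref{eq:gap} for $E\le N/k$.

For $E\ge N/k$, Lemma~\ref{lem:over} gives
$R_N(a)\ge(\kappa/(8k)-o(1))ND$. Since $b=o(ND)$, it suffices to show
that $R_N(0)-\Lambda(E_\infty)\le o(ND)$. The mean of $K$ under the
probability measure proportional to $e^{-E_\infty K}\pi_0$ is $D$.
Markov's inequality therefore gives
$e^{-\Lambda(E_\infty)}\le2\pi_0(K\le2D)$. By~\eqref{eq:basic},
$\{K\le2D\}\subset U(\theta,jr)$ for $j=\lceil2\sqrt{D/\kappa}/r\rceil$.
By~\eqref{eq:evidence}, $R_N(0)\le Nr^2-\ln\pi_0(U(\theta,r))$. The
definition of a contraction radius now yields
\[
R_N(0)-\Lambda(E_\infty)\le\ln2+(j+1)Nr^2
\le CN(r\sqrt D+r^2)=o(ND).\qedhere
\]
\end{proof}

\section{Proofs of Lemma~\ref{lem:limit} and Theorem~\ref{thm:law}}
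\label{app:law}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By homogeneity, spheres about the origin are $M$-null. So (B.2) gives
$M(\|h\|\le T)=T^{2\lambda}$ and $m(Tt)/m(t)\to T^{2\lambda}$. The ratio
$m(2t)/m(t)$ is then bounded on $(0,\infty)$, and for some $k'$,
\begin{equation}
\label{eq:growth}
m(jt)\le Cj^{k'}m(t)\qquad(j\ge1,\ t>0).
\end{equation}
Let $\pi^T$ be $\pi_0$ conditioned on $\|u\|\le Tt$. Along any sequence
$t\to0$, the laws of $u/t$ under $\pi^T$ converge weakly and hence are
tight. By a subsequence argument, the convergences in (B.1) are uniform
when $u/t$ ranges over a compact set.

\emph{Step 1: the function $\Lambda$.} Let $E\to\infty$ and $t=E^{-1/2}$.
By the preceding remarks, $EK-\|u/t\|^2/2\to0$ in $\pi^T$-probability.
Since $K\asymp\|u\|^2$, bound~\eqref{eq:growth} makes the region
$\|u\|>Tt$ uniformly negligible as $T\to\infty$. Thus, for $i=0,1$,
\[
\frac{\pi_0\bigl((EK)^ie^{-EK}\bigr)}{m(t)}\to
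\int_0^\infty\Bigl(\frac{y^2}2\Bigr)^ie^{-y^2/2}\,2\lambda y^{2\lambda-1}dy
=\lambda^i\,2^\lambda\Gamma(\lambda+1).
\]
This proves~\eqref{eq:Lambdalimit}.

\emph{Step 2: the central part of $Z_0$.} Suppose also that
$a\to\alpha\in[0,1]$. If $u(\vartheta_j)/t\to h_j$, the variables
$a\ln L_0(\vartheta_j)$ converge jointly in law to
$\sqrt\alpha\,W(h_j)-\|h_j\|^2/2$. For $\alpha>0$ this is (B.1) after
rescaling. For $\alpha=0$ the means converge by (B.1), and the variances
are at most $aE\rho(\theta_0,\vartheta_j)^2\to0$.

Draw $q$ points independently from $\pi^T$. On $\|u\|\le Tt$ we have
$\E L_0^{2a}\le(\E L_0^2)^a\le e^{CT^2}$. So the average of $L_0^a$ over
the $q$ points is within $e^{CT^2}/\sqrt q$ of $\pi^T(L_0^a)$ in $L^2$.
The same bound holds for the limiting integrand, with points drawn from
$M$ conditioned on $\|h\|\le T$. For fixed $q$ the averages converge in
law, by tightness and uniformity on compact sets. Letting $q\to\infty$
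gives
\begin{equation}
\label{eq:core}
\frac{\pi_0(L_0^a1_{\|u\|\le Tt})}{m(t)}\Rightarrow
\int_{\|h\|\le T}e^{\sqrt\alpha\,W(h)-\|h\|^2/2}\,M(dh).
\end{equation}

\emph{Step 3: tails and expectations.} Apply~\eqref{eq:shell} with $r=t$,
so that $w=1$. By (B.3) and~\eqref{eq:growth},
\[
\E\Bigl[\Bigl(\frac{\pi_0(L_0^a1_{S_j})}{m(t)}\Bigr)^{2/3}\Bigr]
\le Cj^{k+k'}e^{-\frac23\kappa(j-2)_+^2}.
\]
The right side is summable in $j$. Hence~\eqref{eq:core} holds with
$T=\infty$, its limit is finite, and $\E[(Z_0/m(t))^{2/3}]$ is bounded.
In the other direction, $-\ln(Z_0/m(t))\le\pi^1(-a\ln L_0)$, which has a
bounded second moment by~\eqref{eq:basic}. So $\ln(Z_0/m(t))$ is
uniformly integrable. With Step~1 this gives $V_{N_0}(a)\to V(\alpha)$,
and $V(\alpha)$ is finite.

If instead $E$ stays bounded, then $a\to0$, and~\eqref{eq:Vbound} with
$\Lambda'\le1/\kappa$ gives $V_{N_0}(a)\to0=V(0)$. Thus
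$V_{N_0}(a)\to V(\alpha)$ along every sequence $a\to\alpha$. On a compact
interval this implies uniform convergence and continuity of the limit.

\emph{Step 4: the function $V$.} By homogeneity, $V(a)-\lambda\ln a$
differs by a constant from the expectation of
$\ln\int e^{a[W(h)-\|h\|^2/2]}M(dh)$. Almost surely this random function
is finite on $(0,1]$ and smooth on $(0,1)$. It is strictly convex,
because $W(h)-\|h\|^2/2$ is nonconstant along rays. Its expectation is
therefore strictly convex. It is also differentiable, since the
difference quotients are monotone and integrable.

Write $\sqrt{a+\eta}\,W$ as $\sqrt a\,W'+\sqrt\eta\,W''$, with
independent copies $W'$ and $W''$. Apply Jensen's inequality to the $W''$
factor in each direction, and use homogeneity. For small $\eta>0$ this
gives
\[
V(a)\le V(a+\eta)\le V\Bigl(\frac a{1-\eta}\Bigr)-\lambda\ln(1-\eta).
\]
Letting $\eta\to0$ yields $0\le\nu(a)\le a\nu(a)+\lambda$.
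\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
In both cases of the theorem there is a contraction radius for size $N$,
valid at every point, with $1/N\le r^2=o(D+1/N_0)$. Passing to
subsequences, we may assume that $N_0D\to x\in[0,\infty]$.

Suppose $x=\infty$. By~\eqref{eq:Lambdalimit},
$\Lambda'(c\lambda/D)/D\to1/c$ for each $c>0$. So~\eqref{eq:cap} has a
root $E_\infty\sim\lambda/D$, and Theorem~\ref{thm:cap} applies with
$\psi(c)=1/c$ and $E_\infty D\to\lambda$. Corollary~\ref{cor:bracket}
gives $a_0^\circ N_0\sim\lambda/D$, which settles this case.

Suppose $x<\infty$. Then $N_0r^2\to0$, so $\Delta\to0$ uniformly in
$a\in[0,1]$. Hence, uniformly,
\[
R_N(a)-R_N(0)+\Lambda(N_0)=ax+\Lambda(N_0)-\Lambda(aN_0)+V(a)+o(1).
\]
By~\eqref{eq:Lambdalimit}, the right side converges uniformly on each
$[\eta,1]$ to $ax-\lambda\ln a+V(a)$. On $[0,\eta]$ it is at least
$-\lambda\ln\eta-o(1)$, because $\Lambda$ is nondecreasing. The limit has
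a unique minimizer in $(0,1]$. The excess risk therefore vanishes exactly
when $a$ converges to that minimizer, and $a_0^\circ$ converges to it as
well.
\end{proof}

\section{Proof of Theorem~\ref{thm:horizon}}
\label{app:horizon}

In terms of $z=1/E\ge1/N_0$,
\[
\frac{d\tilde R}{dz}=\frac12\sum_j
\frac{z-1/N_0-\delta_j^2}{\bigl(z+1/(N\mu_j)\bigr)^2}.
\]
This is nonpositive at $z=1/N_0$ and positive for large $z$. So a
minimizer exists and is stationary, which is~\eqref{eq:weighted}. The
ratios of the weights are at most $(\max_j\mu_j/\min_j\mu_j)^2$. Hence
$\tilde E=\tilde a_0N_0\asymp(D+1/N_0)^{-1}\to\infty$. We now pass to
subsequences freely.

If $N(D+1/N_0)\to\infty$, then $\tilde E=o(N)$ and $w_j\to1/d$. Thus
$\tilde a_0/a_0^\circ\to1$, and the doubling case of
Theorem~\ref{thm:law} applies.

Assume from now on that $N(D+1/N_0)$ is bounded, so that $\tilde E/N$ is
bounded away from zero. Consider any sequence of exponents with
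$a\to\alpha$ and $E/N\to x\in[0,\infty]$.

\emph{The case $x=\infty$.} We have
\[
R_N(a)=\E[\ell(\theta)-\ell(\theta_0)]
-\E\ln\pi_a\bigl(e^{\ell-\ell(\theta_0)}\bigr).
\]
Apply Lemma~\ref{lem:perturb} to the current sample, with exponent one,
$\sigma=\theta_0$, and $\Pi=\pi_a$. By Lemma~\ref{lem:conc} and doubling,
we may take $\beta=\kappa E/4$ and $\varepsilon^2=C/E$. Since $N\rho_0^2$
is bounded and $N/E\to0$, the second term tends to zero.

If $N$ is bounded, the first term tends to zero too. Then $R_N(a)\to0$
whenever $a/\tilde a_0\to1$, and the theorem follows from $R_N\ge0$. So
assume $N\to\infty$ in the rest of the proof. By Le Cam's third
lemma~\cite{vdVW96}, the local expansion of $\ell$ holds under $\theta$,
with $S_N-I\sqrt N(\theta-\theta_0)\Rightarrow\mathcal N(0,I)$. Second
moments are bounded by~\eqref{eq:basic}. The first term is therefore
$\frac N2\sum_j\mu_j\delta_j^2+o(1)$, and $R_N(a)=\tilde R(a)+o(1)$.

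\emph{The case $0<x<\infty$.} Assume $\sqrt E\,\delta_j\to b_j$. Steps 2
and 3 of Appendix~\ref{app:law} apply to $Z_1$ as well as to $Z_0$.
Indeed, the extra factor $e^{\ell-\ell(\theta)}$ is independent of the
historical sample and has mean one, so conditional Jensen preserves the
tail bound. On $\|u\|\le Tt$, this factor and its logarithm have bounded
second moments by~\eqref{eq:basic}, and its finite-dimensional laws
converge.

By~\eqref{eq:Z}, $R_N(a)$ thus converges to the risk of a Gaussian
problem with independent coordinates. In coordinate $j$ the observation
is $\mathcal N(b_j,x/\mu_j)$, and the prior for its mean is
$\mathcal N(\sqrt\alpha\,\xi_j,1)$ with $\xi_j$ standard normal. That
risk is
\[
\frac12\sum_j\Bigl[\ln\Bigl(1+\frac{\mu_j}x\Bigr)
+\frac{\mu_j}{x+\mu_j}(b_j^2+\alpha-1)\Bigr],
\]
which is also the limit of $\tilde R(a)$.

\emph{The case $x=0$.} Theorem~\ref{thm:finite} gives
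$R_N(a)\ge R_N(0)-\Lambda(E)-o(1)$. By~\eqref{eq:evidence},
$R_N(0)\ge\frac d2\ln N-O(1)$. Restricting~\eqref{eq:Lambda} to a ball of
radius $(1+E)^{-1/2}$ gives $\Lambda(E)\le\frac d2\ln(1+E)+O(1)$. Hence
$R_N(a)\to\infty$.

Now let $a/\tilde a_0\to1$. The first two cases give
$R_N(a)=\tilde R(\tilde a_0)+o(1)$, and this is bounded. By the third
case, an exact minimizer $a^*$ cannot have $x=0$. Therefore
$R_N(a^*)=\tilde R(a^*)+o(1)\ge\tilde R(\tilde a_0)+o(1)$, as required.

If $I\propto I_0$, then $w_j=1/d$, and the ratio of~\eqref{eq:old} to
$\tilde a_0$ tends to one. The sequence $N$ was arbitrary, so the
convergence is uniform in $N$. \qed

\section{Proofs of the Propositions}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
In case (a), let $u$ be the difference of the coefficient vectors at
$\vartheta$ and $\theta_0$, multiplied by the square root of the limiting
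information matrix. Then (B.1) follows from Taylor's formula for the
cumulant function and the Lindeberg central limit theorem.

In case (b), let $u=2(\sqrt{p_\vartheta}-\sqrt{p_{\theta_0}})$. We use
Le Cam's expansion~\cite[Lemma~3.10.11]{vdVW96}. It states that if
$\sqrt n\,u(\vartheta)\to h$ in $L^2$, then $f=h/\sqrt{p_{\theta_0}}$ has
mean zero, and the log-likelihood ratio of $n$ observations is
$n^{-1/2}\sum_if(y_i)-\|h\|^2/2+o_P(1)$. This gives the second part of
(B.1). Second moments are bounded by~\eqref{eq:basic}, so the means
converge too. Taking $n=\lfloor t^{-2}\rfloor$ gives the first part.

In both cases $u$ is analytic and
$\rho(\vartheta,\vartheta')\asymp\|u(\vartheta)-u(\vartheta')\|$. We use
resolution of singularities, applied to $\|u\|^2$ and the faces of $B$,
in the following form~\cite{Watanabe09,Watanabe10}. There are finitely
many maps $\varphi$, analytic near $[0,1]^d$, whose images of that cube
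lie in $B$ and cover it. The prior is the sum of the images of measures
$z^{\mathbf l}b(z)\,dz$, with $b$ continuous on the cube and positive on
$[0,1)^d$. Moreover, $\|u\circ\varphi\|^2$ is $z^{2\mathbf k}$ times a
positive analytic function. The multi-indices $\mathbf k,\mathbf l$ and
the function $b$ depend on the chart.

Every scalar component of $u\circ\varphi$ is $O(|z^{\mathbf k}|)$, so its
Taylor series are divisible by $z^{\mathbf k}$. Thus
$u\circ\varphi=z^{\mathbf k}v(z)$, with $v$ analytic and nowhere zero.
Charts with $\mathbf k=0$ do not contribute to (B.2) for small $t$.

In any other chart, let $2\lambda'=\min_{k_j>0}(l_j+1)/k_j$. Let $J$ be
the set of minimizing indices, $q=|J|$, and $z'$ the remaining
coordinates. Under the measure $z^{\mathbf l}dz$, the variable
$S=-\sum_{j\in J}k_j\ln z_j$ has density proportional to
$S^{q-1}e^{-2\lambda'S}$. Given $S$, its summands are uniform on a
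simplex, so $z_J\to0$ in probability as $S\to\infty$. Replace $S$ by the
variable $y=z^{\mathbf k}/t$. For $f$ as in (B.2) and some $c>0$, this
gives
\[
\frac{\int f(z^{\mathbf k}v(z)/t)\,z^{\mathbf l}b(z)\,dz}
{t^{2\lambda'}\ln^{q-1}(1/t)}
\to c\iint f\bigl(y\,v(0,z')\bigr)\,b(0,z')\,y^{2\lambda'-1}
\prod_{j\notin J}z_j^{\,l_j-2\lambda'k_j}\,dy\,dz' .
\]
Dominated convergence applies because $y$ is bounded on the support of the
integrand, $S/\ln(1/t)\le1+|\ln y|$ for small $t$, and
$l_j-2\lambda'k_j>-1$ for $j\notin J$. The limit is a nonzero measure,
homogeneous of degree $2\lambda'$. Sum over the charts with the least
$\lambda'$ and, among those, the greatest $q$. Normalizing the sum proves
(B.2).

For (B.3), $u$ is Lipschitz, so $\pi_0(U(\vartheta,r))\ge cr^d$. The
points of $u(B)$ of norm $O(jr)$ have the form $y\,v(z)$ with $y=O(jr)$.
A grid of step $cr$ in $y$ and $c/j$ in $z$ therefore yields a cover of
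$U(\theta_0,jr)$ by $O(j^{d+1})$ balls of radius $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $y\sim\mathcal N(\vartheta,\mathrm{Id}_2)$. Let $\pi_0$ be the equal
mixture of the uniform law on $\{(z,0):|z|\le1\}$ and the law with
density $2z$ on $\{(0,z):0\le z\le1\}$, and let $B$ be its support. Take
$\theta_0=0$ and $\theta=(0,\sqrt{2D})$. Conditions (A) and (B) hold with
$u=\vartheta$, and $M$ is a multiple of Lebesgue measure on the first
axis. So $\lambda=\nu=\frac12$ and $a_0^\circ=1/(1+\frac12\ln N)$.

Let $E\to\infty$ and $s=E+N$. Then $R_N(a)=ND+\E\ln Z_0-\E\ln\tilde Z$,
where
\[
\tilde Z=\int e^{\sqrt s\,\xi\cdot\vartheta-s\|\vartheta\|^2/2}\,
\pi_0(d\vartheta).
\]
The vector $\xi$ is Gaussian with variances at most one, $\E\xi_1=0$, and
$(\E\xi_2)^2\le2ND=\frac12\ln N$. Lemma~\ref{lem:limit} gives
$\E\ln Z_0=-\frac12\ln E+O(1)$. Restricting to $|z|\le s^{-1/2}$ on the
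first axis and applying Jensen's inequality gives
$\E\ln\tilde Z\ge-\frac12\ln s-O(1)$. Gaussian integration gives
\[
\tilde Z\le Cs^{-1/2}e^{\xi_1^2/2}
\bigl[1+s^{-1/2}(1+|\xi_2|)e^{\xi_2^2/2}\bigr].
\]
With $\zeta=\xi_2-\E\xi_2$, we have $\xi_2^2\le\frac34\ln N+3\zeta^2$.
The bracket is thus at most $C(1+|\zeta|)e^{3\zeta^2/2}$, whose logarithm
has bounded mean. Hence
\[
R_N(a)=ND+\tfrac12\ln(1+N/E)+O(1).
\]
Comparing $a=a_0^\circ$ with $a=1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Split each integral in~\eqref{eq:Z} as $Z_i=Z_i'+Z_i''$, over $B'$ and
its complement. If $R_N'$ is the risk under the conditioned prior, then
\[
R_N(a)-R_N'(a)=\E\ln(1+Z_0''/Z_0')-\E\ln(1+Z_1''/Z_1').
\]
Both expectations are nonnegative. Put $s_0=E$ and $s_1=E+N$. We show
that the $i$-th expectation tends to zero whenever $s_i\to\infty$.

Let $\mu$ be a probability measure on $B\setminus B'$. Apply
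Cauchy--Schwarz on the acceptance and rejection regions of the test. This
gives $\E[\mu(L)^{1/2}]\le C_1e^{-cn}$ for a constant $C_1\ge1$. By
Jensen's inequality, $\E\sqrt{Z_0''}\le C_1e^{-cs_0}$. Conditioning on
the historical sample then gives $\E\sqrt{Z_1''}\le C_1^2e^{-cs_1}$.

Fix a small $\eta>0$, and let $U$ be the ball of radius $\eta$ about
$\theta_0$ in $B'$. Eventually $\theta\in U$. By Jensen's inequality,
$Z_i'\ge e^{-X}$, where $-X$ is $\ln\pi_0(U)$ plus the prior average over
$U$ of the logarithm of the integrand. By~\eqref{eq:basic},
$\operatorname{Var}X\le4\eta^2s_i$, and eventually
$\E X\le4\eta^2s_i-\ln\pi_0(U)\le cs_i/2$. Now use $\ln(1+y)\le\sqrt y$
and $(y-t)_+\le y^2/(4t)$:
\[
\E\ln(1+Z_i''/Z_i')\le\E(X-cs_i)_++e^{cs_i/2}\,\E\sqrt{Z_i''}
\le2\eta^2/c+C_1^2e^{-cs_i/2}.
\]
Since $\eta$ is arbitrary, the claim follows.

Thus $R_N\ge R_N'-o(1)$ uniformly in $a$ when $N\to\infty$. Also
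$R_N(a)\le R_N'(a)+o(1)$ whenever $E\to\infty$, which holds for the
exponents that the theorems recommend. So the two risks have the same
sequences of vanishing excess risk near those exponents, and every
sequence of vanishing excess risk for $R_N$ is one for $R_N'$. For
bounded $N$ in Theorem~\ref{thm:horizon}, the recommended exponents
satisfy $0\le R_N\le R_N'+o(1)\to0$.
\end{proof}

\end{document}
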